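# Exact Feasibility Guarantees for Decentralized Traffic Merging Control with a Fixed Crossing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Connected and Automated Vehicles (CAVs) that merge in a fixed order under speed-dependent safety constraints, each solving one quadratic program (QP) per sampling interval. Xu, Xiao and Cassandras kept these QPs feasible assuming a common braking limit, restricted entry states, and a sampling period that preserves forward invariance. We remove these hypotheses and include speed limits and an optional jerk limit. A CAV with double integrator dynamics needs only its own state, an entry state compatible with its own limits, and lower bounds on the future positions of its predecessors. For every sampling period, we construct QPs that are always feasible. The resulting trajectory is safe at all times whenever some sampled control, chosen with advance knowledge of the predecessors' motion, is safe. Otherwise, its violation is the least possible at every point of the road. When the lower bounds are attainable, we determine exactly which controls preserve this property. Without a jerk limit, we also find the largest sampling period at which rear-end safety loses nothing to sampling, and we extend the guarantee to uncertain nonlinear vehicles with a speed limiter.

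## I. Introduction

Merging roadways are among the bottlenecks where Connected and Automated Vehicles (CAVs) are expected to save the most time and energy [1]. In decentralized merging, each CAV is assigned a place in a crossing order and optimizes its own motion, subject to safety constraints involving the vehicles ahead of it [2]. The Optimal Control and Control Barrier Function (OCBF) method [3] does this in real time by tracking the unconstrained optimum through a sequence of Quadratic Programs (QPs). Its safety guarantee lasts only as long as those QPs have solutions.

Xu, Xiao and Cassandras [4] proved that adding one constraint per Control Barrier Function (CBF) keeps every QP feasible. They require a common braking limit, the current accelerations of the predecessors, and conditions on the entry speeds. Forward invariance under sampling is assumed, and the speed limits are not part of their QP. Related work treats safety between samples [5], [6], feasibility in heterogeneous platoons [7], and recursive feasibility of predictive lane merging [8], in each case through sufficient conditions. Recovery from unsafe entry states is studied in [9], provided the prescribed recovery is compatible with the control bounds.

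A second line of work, on which we build, certifies a state by checking a braking maneuver. The idea appears in intersection management [10], [11], in barriers for cruise control [12], and in backup CBFs [13]. For order-preserving systems, extremal inputs are known to give exact safe sets [14]. The closest results to ours are [11] and [15]. Grégoire, Bonnabel and de La Fortelle [11] use minimal trajectories to avoid collisions under fixed priorities. Xu, Sayed and Alrifaee [15] obtain a recursively feasible CBF for planar CAVs, with guarantees at the sampling instants of an Euler model under delay-free communication. Both allow richer geometry than we do, but both constrain positions only and start from a certified state.

This paper settles the feasibility question for the decentralized formulation of [4]. Consider a CAV that can respect its own limits, knows its own state, and has lower bounds on its predecessors' positions. Theorem 1 gives QPs that are feasible for every sampling period and every entry gap. At every position, the closed loop violates the safety constraints no more than the best sampled control that knows the predecessors' future. Theorem 2 shows that, if the lower bounds are attainable, every control outside the set we identify loses this property. To our knowledge, this characterization is new.

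The main step is a comparison of trajectories at equal *positions*. The usual order-preserving argument does not apply directly under a jerk limit, since a braking vehicle may first gain speed and must later release the brake to respect the minimum speed.

Section II states the problem and Section III recalls the guarantee of [4]. Section IV contains the results and proofs. Section V compares the two guarantees on examples.

## II. Problem Formulation and Approach

Two single-lane roads of length $L$ meet at a Merging Point (MP). CAVs are indexed in their crossing order. We fix CAV $i$ and omit its index. It enters at time $t_0$ with $x(t_0)=0$ and obeys

$$\dot x=v,\qquad \dot v=u. \tag{1}$$

The control equals $u_k$ on $[t_k,t_{k+1})$, where $t_k=t_0+k\Delta$ and $\Delta>0$ is arbitrary. We write $v_k=v(t_k)$ and $[y]_+=\max\{y,0\}$.

**Objective** (Travel time and energy): With $t^m$ the arrival time at the MP and $\beta\ge0$, the cost is

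$$\beta(t^m-t_0)+\int_{t_0}^{t^m}\tfrac12u^2\,dt. \tag{2}$$

**Constraint 1** (Rear-end safety): Let $i_p$ be the preceding CAV on the same road. For a reaction time $\varphi>0$ and a distance $\delta\ge0$,

$$x_{i_p}(t)-x(t)\ge\varphi v(t)+\delta\quad\text{whenever }x(t)\in[0,L]. \tag{3}$$

**Constraint 2** (Safe merging): If CAV $i-1$ is on the other road,

$$x_{i-1}(t)-x(t)\ge\varphi v(t)+\delta\quad\text{whenever }x(t)=L. \tag{4}$$

**Constraint 3** (Vehicle limitations): For $0\le v_{\min}<v_{\max}$ and $a,u_{\max},r>0$,

$$v_{\min}\le v(t)\le v_{\max},\qquad -a\le u(t)\le u_{\max}, \tag{5}$$

$$|u_k-u_{k-1}|\le r. \tag{6}$$

Here $u_{-1}\in[-a,u_{\max}]$ is the acceleration on arrival. The jerk limit (6) is void when $r\ge a+u_{\max}$, which is the case considered in [4]. The parameters $a,u_{\max},r,\Delta$ may differ between CAVs, and their update times need not coincide.

A sampled trajectory is *admissible* if it satisfies (5) and (6) at all times, including after the MP. Let $P\subseteq\{i_p,i-1\}$ be the set of predecessors present at entry. Set $I_j=[0,L]$ for $j=i_p$ and $I_j=\{L\}$ otherwise. Positions continue to be measured beyond the MP. Predecessors satisfy $\dot x_j\ge v_{\min}$ and, as in [2], [4], do not react to CAV $i$.

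If a trajectory reaches position $\xi$, let $T(\xi)$ be the first time it does so and let $V(\xi)=v(T(\xi))$. Its *violation* at $\xi\in I_j$ is

$$E_j(\xi)=\big[\xi+\varphi V(\xi)+\delta-x_j(T(\xi))\big]_+, \tag{7}$$

with $E_j(\xi)=0$ if $\xi$ is never reached. A vehicle that stays at $\xi$ has zero speed there, and $x_j$ is nondecreasing. Hence (3) and (4) hold if and only if all violations vanish.

Our benchmark is $E_j^*(\xi)$, the infimum of (7) over all admissible trajectories, for the motion that predecessor $j$ actually follows. It allows full knowledge of the future, and a different trajectory for each $j$ and $\xi$.

## III. Optimal Control and Control Barrier Function Controller

The OCBF controller [3] obtains references $u_{\rm ref},v_{\rm ref}$ from the unconstrained minimizer of (2). At each $t_k$ it minimizes $\beta e^2+\frac12(u-u_{\rm ref})^2$ subject to safety constraints and to the speed-tracking constraint

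$$2(v-v_{\rm ref})u+\epsilon(v-v_{\rm ref})^2\le e, \tag{8}$$

where $\epsilon>0$. Since $e$ is a free variable, (8) never causes infeasibility.

With $\kappa=\varphi/L$, the construction in [4] uses

$$\begin{aligned}
b_1&=x_{i_p}-x-\varphi v-\delta, & g_1&=v_{i_p}-v+\varphi a,\\
b_2&=x_{i-1}-x-\kappa xv-\delta, & g_2&=v_{i-1}-v-\kappa v^2+\kappa ax.
\end{aligned} \tag{9}$$

Note that $\dot b_l=g_l$ when $u=-a$. The QP of [4] imposes the control bounds together with $\dot b_l+\gamma_lb_l\ge0$ and $\dot g_l+\gamma_lg_l\ge0$, for gains $\gamma_1,\gamma_2>0$. By [4, Theorem 6], it is feasible at every step if $v\ge0$ and:

- **(S1)** all CAVs have the same braking limit $a$;
- **(S2)** $\Delta$ is small enough for forward invariance to hold;
- **(S3)** $b_1,b_2,g_1,g_2\ge0$ at $t_0$.

Section V shows that reducing $\Delta$ does not always deliver (S2). It also shows that (S3) is not necessary for safety, and is not sufficient when $v_{\min}>0$. We therefore keep the objective and (8), and replace the remaining constraints.

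## IV. OCBF with Exact Feasibility Guarantees

We first reduce the vehicle limitations to an interval of controls and identify an extremal trajectory. Both safety constraints then become a single upper bound on the control.

### A. Vehicle Limitations

Applying acceleration $c$ and lowering it to zero as quickly as (6) permits increases the speed by

$$R(c)=\Delta\sum_{n\ge0}[c-nr]_+=\Delta[c]_++R(c-r). \tag{10}$$

Let $\rho$ be the inverse of $R$ on $[0,\infty)$. Since $R(c)$ is the largest partial sum of the terms $\Delta(c-nr)$,

$$\rho(w)=\min_{n\ge1}\Big\{\frac{w}{n\Delta}+\frac{(n-1)r}{2}\Big\}.$$

Define

$$\begin{aligned}
\underline u_k&=\max\{-a,\ u_{k-1}-r,\ -\rho(v_k-v_{\min})\},\\
\overline u_k&=\min\{u_{\max},\ u_{k-1}+r,\ \rho(v_{\max}-v_k)\}.
\end{aligned} \tag{11}$$

Bounds of this kind are used for joint limits in robotics [16].

**Assumption 1:** At least one admissible trajectory starts from the entry state.

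This assumption does not involve other vehicles. It holds, with $u\equiv0$, if $v_0\in[v_{\min},v_{\max}]$ and $|u_{-1}|\le r$. Without a jerk limit, it only asks for a legal entry speed.

**Lemma 1:** *Under Assumption 1, a trajectory is admissible if and only if $u_k\in[\underline u_k,\overline u_k]$ for all $k$. If $u_0,\dots,u_{k-1}$ lie in these intervals, the interval at step $k$ is nonempty.*

**Proof:** On an admissible trajectory, $u_{k+n}\ge u_k-nr$, so the speed reaches at least $v_k+R(u_k)$. Thus $u_k\le\rho(v_{\max}-v_k)$. Symmetrically, $u_k\ge-\rho(v_k-v_{\min})$. This proves necessity, and shows that the interval at step $0$ is nonempty.

Now let $v_k\in[v_{\min},v_{\max}]$ and $u_k\in[\underline u_k,\overline u_k]$. By symmetry, suppose $u_k\ge0$. On $[t_k,t_{k+1}]$, the speed lies between $v_k$ and $v_k+R(u_k)\le v_{\max}$. The value $c=[u_k-r]_+$ lies in $[0,u_{\max}]$ and within $r$ of $u_k$. By (10),

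$$R(c)=R(u_k)-\Delta u_k\le v_{\max}-v_{k+1}.$$

Hence $c\in[\underline u_{k+1},\overline u_{k+1}]$, and induction completes the proof. ∎

For $c\in[\underline u_k,\overline u_k]$, the *braking trajectory* $z^c=(x^c,v^c)$ starts from the state at $t_k$, applies $c$ for one step, and applies the lower bound in (11) at every later step. It is admissible by Lemma 1. We write $z^\circ$ for the braking trajectory with $k=0$ and $c=\underline u_0$.

**Lemma 2:** *Let $\tilde z$ be an admissible trajectory from the same state at $t_k$, with $\tilde u_k\ge c$. Then $\tilde v(t)\ge v^c(t)$ for all $t\ge t_k$.*

**Proof:** Take $k=0$ and let $u_n,v_n$ refer to $z^c$. Let $m\ge1$ be the first index with $u_m=-\rho(v_m-v_{\min})$. Then

$$u_n=\max\{-a,\ c-nr\}\le\tilde u_n,\qquad 0\le n<m. \tag{12}$$

The index $m$ is finite, since otherwise the speed would fall below $v_{\min}$. By (12), $\tilde v\ge v^c$ on $[t_0,t_m]$.

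If $u_n=-\rho(v_n-v_{\min})$, then (10) gives

$$v_{n+1}-v_{\min}=R(-u_n)+\Delta u_n=R(-u_n-r).$$

Therefore $-\rho(v_{n+1}-v_{\min})=\min\{u_n+r,0\}$. This value is at least $u_n$, so it attains the maximum in (11). By induction,

$$u_{n+1}=\min\{u_n+r,\ 0\},\qquad n\ge m. \tag{13}$$

Let $q\ge m$ be the first index with $u_q=0$. From $t_q$ on, $v^c=v_{\min}\le\tilde v$. At each update time strictly between $t_m$ and $t_q$, the control of $z^c$ rises by exactly $r$, while that of $\tilde z$ rises by at most $r$. Hence $\tilde v-v^c$ is concave on $[t_m,t_q]$. It is nonnegative at both ends, and thus throughout. ∎

Lemma 2 compares speeds at equal times, whereas (7) needs a comparison at equal positions. In the next lemma, first passages are taken among times $t\ge t_k$.

**Lemma 3:** *In the setting of Lemma 2, every position $\xi$ reached by $z^c$ is reached by $\tilde z$, with*

$$\tilde T(\xi)\le T^c(\xi),\qquad \tilde V(\xi)\ge V^c(\xi). \tag{14}$$

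*If $\tilde u_k>c$ and $\xi>x(t_k)$, the first inequality is strict. If in addition $v_{\min}=0$, so is the second.*

**Proof:** We keep the notation of the previous proof. Lemma 2 gives $\tilde x\ge x^c$, strictly for $t>t_0$ if $\tilde u_0>c$. This proves the claims about times.

Let $\theta=t_n$, where $n$ is the first index such that $u_n<0$ or $n=m$. By (12) and (13), the control $u$ of $z^c$ has two properties:

- on $[t_0,\theta)$ it is nonincreasing, and $0\le u\le\tilde u$;
- it is negative on $[\theta,t_q)$ and zero afterwards.

*Case 1: $\tilde T(\xi)\ge\theta$.* Since $v^c$ is nonincreasing after $\theta$,

$$\tilde V(\xi)\ge v^c(\tilde T(\xi))\ge v^c(T^c(\xi))=V^c(\xi). \tag{15}$$

If $v_{\min}=0$, then $z^c$ is at rest after $t_q$, so $T^c(\xi)\le t_q$. The second inequality in (15) is then strict whenever $\tilde T(\xi)<T^c(\xi)$.

*Case 2: $\tilde T(\xi)<\theta$.* On any admissible trajectory, $\frac{d}{dt}v^2=2u\dot x$, and $T(x(t))=t$ whenever $v(t)>0$. Changing variables gives

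$$V(\xi)^2=v_0^2+2\int_{x(t_0)}^{\xi}u(T(\eta))\,d\eta. \tag{16}$$

For $\eta\le\xi$ we have $\tilde T(\eta)<\theta$ and $\tilde T(\eta)\le T^c(\eta)$. The two properties of $u$ yield

$$\tilde u(\tilde T(\eta))\ge u(\tilde T(\eta))\ge u(T^c(\eta)).$$

Thus (16) gives $\tilde V(\xi)\ge V^c(\xi)$. If $\tilde u_0>c$ and $\xi>x(t_0)$, the first inequality above is strict for all $\eta$ near $x(t_0)$, so $\tilde V(\xi)>V^c(\xi)$. ∎

### B. Rear-end Safety and Safe Merging Constraints

**Assumption 2:** At each $t_k$, the CAV knows its own state. For each $j\in P$, it also knows a continuous nondecreasing *envelope* $\ell_{j,k}$ with $\ell_{j,k}(t)\le x_j(t)$ for all $t\ge t_k$.

Any past position of $j$, taken as a constant function, is an envelope. If $j$ has braking limit $a_j$ and its last message is dated $s\le t_k$, a better one is

$$\ell_{j,k}(t)=x_j(s)+\int_s^t\max\{v_{\min},\ v_j(s)-a_j(\tau-s)\}\,d\tau. \tag{17}$$

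Delays and lost messages only make $s$ older, and noisy data can be replaced by lower bounds. If $j$ follows an admissible trajectory and reports its state and control at an update time, its braking trajectory is also an envelope, by Lemma 2.

For $c\in[\underline u_k,\overline u_k]$, define

$$H_k(c)=\inf\big\{\ell_{j,k}(t)-x^c(t)-\varphi v^c(t)-\delta:\ j\in P,\ t\ge t_k,\ x^c(t)\in I_j\big\}, \tag{18}$$

with $\inf\emptyset=+\infty$. Let

$$h_k=H_k(\underline u_k),\qquad \mathcal U_k=\{\underline u_k\}\cup\{c\in[\underline u_k,\overline u_k]:H_k(c)\ge0\}. \tag{19}$$

**Lemma 4:** *$H_k$ is nonincreasing. Hence $\mathcal U_k$ is an interval with left endpoint $\underline u_k$.*

**Proof:** Let $c<c'$ and take a pair $(j,t)$ in the infimum for $c$. By Lemma 3, $z^{c'}$ reaches $x^c(t)$ by time $t$, with speed at least $v^c(t)$. Since $\ell_{j,k}$ is nondecreasing, the corresponding term for $c'$ is no larger. ∎

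At time $t_k$, the controller selects any $c_k\in\mathcal U_k$ and solves

$$\min_{u,e}\ \beta e^2+\tfrac12(u-u_{\rm ref})^2\qquad\text{s.t. (8)},\quad \underline u_k\le u\le c_k. \tag{20}$$

The bound $c_k$ is cheap to compute. By (12) and (13), $z^c$ has $O(1+(a+u_{\max})/r)$ pieces of constant acceleration, and at most four without a jerk limit. For the envelopes above, evaluating (18) amounts to solving $x^c(t)=L$ and minimizing finitely many quadratics on intervals. Bisection finds $c_k\in\mathcal U_k$ within $\varepsilon$ of $\sup\mathcal U_k$ in $\lceil\log_2((a+u_{\max})/\varepsilon)\rceil$ evaluations. The guarantees of Theorem 1 hold for every $\varepsilon$.

The value $h_k$ is a backup barrier of the type used in [13], [15]. If the envelopes do not decrease with $k$, then $h_{k+1}\ge H_k(u_k)$, because $h_{k+1}$ is evaluated on the tail of $z^{u_k}$. For $0\le h_k<\infty$ and $\gamma\in(0,1]$, choosing $H_k(c_k)\ge(1-\gamma)h_k$ therefore enforces the usual discrete-time CBF condition. When $h_k<0$, the controller brakes. This is a common fallback, used for example as a baseline in [9].

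**Theorem 1:** *Under Assumptions 1 and 2, the following hold for every $\Delta>0$, every reference and every motion of the predecessors.*

*(i) The QP (20) is feasible at every step, and the closed-loop trajectory is admissible.*

*(ii) If $h_k\ge0$ for some $k$, then (3) and (4) hold at all times $t\ge t_k$.*

*(iii) The closed loop satisfies $E_j(\xi)=E_j^*(\xi)$ for all $j\in P$ and $\xi\in I_j$. In particular, it satisfies (3) and (4) if and only if some admissible trajectory does.*

**Proof:** (i) By Lemma 1 and induction, $[\underline u_k,\overline u_k]$ is nonempty at every step. The control $\underline u_k$, with $e$ large enough, is feasible for (20). Every feasible control lies in $[\underline u_k,\overline u_k]$, so the trajectory is admissible.

(ii) By Lemma 4, $u_n\in\mathcal U_n$ for all $n$. Call step $n$ *certified* if $h_n\ge0$. At a certified step, $H_n(u_n)\ge0$. At any other step, $u_n=\underline u_n$.

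Let $n$ be certified and let $n'$ be the next certified step, with $n'=\infty$ if there is none. Between $t_n$ and $t_{n'}$, the closed loop coincides with the braking trajectory $z^{u_n}$ started at $t_n$. That trajectory satisfies (3) and (4), because $H_n(u_n)\ge0$ and $x_j\ge\ell_{j,n}$. Starting from $n=k$, these time intervals cover $[t_k,\infty)$.

(iii) Every admissible trajectory has first control at least $\underline u_0$. By Lemma 3 and (7), its violation at each position is at least that of $z^\circ$. Hence the violations of $z^\circ$ equal $E_j^*$.

Let $k^*\le\infty$ be the first certified step. Until $t_{k^*}$, the closed loop coincides with $z^\circ$, so $E_j(\xi)=E_j^*(\xi)$ at the positions reached by then. At every other position, $E_j(\xi)=0$, either by (ii) or because $\xi$ is never reached. Since $0\le E_j^*\le E_j$, equality holds there too. ∎

Part (i) makes every CAV respect its own limits, whatever the others do. Each CAV therefore supplies valid envelopes to its followers, and Theorem 1 applies to all CAVs simultaneously.

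Permanent braking would also minimize the violations. What makes (20) useful is that $\mathcal U_k$ leaves as much freedom as possible for tracking, as we show next. Call the envelopes at $t_k$ *attainable* if, for each $j\in P$, the motion $x_j=\ell_{j,k}$ on $[t_k,\infty)$ is possible given what the CAV has observed. For example, (17) is attainable if the CAV knows only the stated limits of $j$ and its exact motion up to time $s$.

**Theorem 2:** *Under Assumptions 1 and 2, suppose that $x(t_k)<L$ and that the envelopes at $t_k$ are attainable. If a controller applies an admissible control $u_k\notin\mathcal U_k$, then there are a possible predecessor motion, $j\in P$ and $\xi\in I_j$ such that*

$$E_j(\xi)>E_j^*(\xi)$$

*for every admissible continuation.*

**Proof:** Put $c=u_k$. Then $c>\underline u_k$ and $H_k(c)<0$. Choose $(j,t)$ for which the term in (18) is negative. If $t=t_k$, then $x(t_k)<L$ forces $I_j=[0,L]$, and by continuity we may increase $t$ slightly. So assume $t>t_k$. Since $c>\underline u_k$, the speed $v^c$ is positive on $(t_k,t_{k+1}]$. Hence $\xi:=x^c(t)>x(t_k)$.

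Let $x_j=\ell_{j,k}$ from $t_k$ on. Then $z^c$ has a positive violation at $\xi$. By Lemma 3, every admissible continuation $\tilde z$ with $\tilde u_k=c$ also has a positive violation there.

Compare $\tilde z$ with the admissible trajectory that agrees with it until $t_k$ and then follows $z^{\underline u_k}$. If the latter never reaches $\xi$, its violation is zero. Otherwise, by Lemma 3, it reaches $\xi$ strictly later than $\tilde z$ and no faster. If $v_{\min}>0$, then $x_j$ is strictly larger at that later time. If $v_{\min}=0$, the speed at $\xi$ is strictly smaller. In every case its violation is strictly below that of $\tilde z$, and so is $E_j^*(\xi)$. ∎

With attainable envelopes, a sampled controller thus has property (iii) for all predecessor motions if and only if it chooses $u_k\in\mathcal U_k$ at every step before the MP. We also obtain the exact replacement for (S3).

**Corollary 1:** *Under Assumptions 1 and 2, with attainable envelopes at $t_0$, some sampled controller guarantees (3)–(6) for all possible predecessor motions if and only if $h_0\ge0$.*

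**Proof:** Sufficiency is Theorem 1(i) and (ii). If $h_0<0$, then for some $j$ the trajectory $z^\circ$ has a positive violation against $x_j=\ell_{j,0}$. Its violations equal $E_j^*$, so no admissible trajectory is safe. ∎

### C. Sampling Period

We now compare (20) with controls that are not sampled. In this subsection there is no jerk limit, so $\underline u_k=\max\{-a,-(v_k-v_{\min})/\Delta\}$. The trajectory $z^\circ$ applies $-a$ until the first update time $t_n$ at which $w:=v_n-v_{\min}<a\Delta$. It then applies $-w/\Delta$ for one step, and zero afterwards.

**Theorem 3:** *Let Assumptions 1 and 2 hold, with no jerk limit. If $\Delta\le\varphi$ and some measurable control satisfies (3) and (5), then so does the closed loop of (20). For every $\Delta>\varphi$, there is an instance in which a measurable control satisfies (3) and (5) but no sampled control does.*

**Proof:** Let $\check z$ have speed $\check v(t)=\max\{v_{\min},v_0-a(t-t_0)\}$. This speed is nonincreasing and is a lower bound for every trajectory satisfying (5). The argument in (15) shows that $\check z$ satisfies (3) whenever any such trajectory does.

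Let $\Delta\le\varphi$. Up to $t_n$, we have $z^\circ=\check z$. During the next step,

$$\dot b_1=v_{i_p}-v+\varphi w/\Delta\ge-w+\varphi w/\Delta\ge0, \tag{21}$$

and afterwards $\dot b_1=v_{i_p}-v_{\min}\ge0$. Hence $z^\circ$ satisfies (3), and Theorem 1(iii) applies.

For $\Delta>\varphi$, take $v_{i_p}\equiv v_{\min}$, $b_1(t_0)=0$ and $v_0=v_{\min}+w$, with $0<w\le\min\{\varphi a,\,v_{\max}-v_{\min}\}$. Along $\check z$, we have $\dot b_1\ge0$. Every admissible sampled control has $u_0\ge-w/\Delta$, so $\dot b_1(t_0)\le-w+\varphi w/\Delta<0$. ∎

The next result recovers the setting of [4], with an explicit bound on $\Delta$ in place of (S2). It also shows that a long enough road makes the merging entry condition unnecessary.

**Corollary 2:** *Let Assumptions 1 and 2 hold, with $v_{\min}=0$ and no jerk limit.*

*(i) If (S1) and (S3) hold and $\Delta+\frac32\kappa a\Delta^2\le\varphi$, the closed loop of (20) satisfies (3)–(5).*

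*(ii) If $L>v_0^2/(2a)+a\Delta^2/8$, it satisfies (4) whatever the state of CAV $i-1$ at $t_0$.*

**Proof:** By Theorem 1(iii), it suffices to check $z^\circ$.

(i) While $u=-a$, we have $\dot b_l=g_l$ and

$$\dot g_1=u_{i_p}+a\ge0,\qquad \dot g_2=u_{i-1}+a+3\kappa av\ge0.$$

Thus $b_1,b_2\ge0$ up to $t_n$, and (21) gives (3). At $x=L$, the inequality $b_2\ge0$ is (4). The vehicle is at rest after $t_{n+1}$, so it remains to consider an MP reached during $(t_n,t_{n+1}]$. Throughout that step, $x\ge L-a\Delta^2/2$ and $v\le w<a\Delta$. Therefore

$$\dot b_2=v_{i-1}-v-\kappa v^2+\frac{\kappa xw}{\Delta}\ge\frac w\Delta\Big(\varphi-\Delta-\tfrac32\kappa a\Delta^2\Big)\ge0.$$

(ii) The trajectory $z^\circ$ stops at position

$$\frac{v_0^2-w^2}{2a}+\frac{w\Delta}{2}\le\frac{v_0^2}{2a}+\frac{a\Delta^2}{8}<L.$$

It never reaches the MP, so $E_{i-1}^*(L)=0$. ∎

### D. Uncertain Vehicle Dynamics

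Drop the jerk limit and replace $\dot v=u$ by $\dot v=f(t,v,u)$, with $u\in[-a,u_{\max}]$. The unknown function $f$ may include drag and time-varying disturbances.

**Assumption 3:**

- A limiter replaces $f$ by $\max\{f,0\}$ at $v_{\min}$ and by $\min\{f,0\}$ at $v_{\max}$.
- A function $\bar f(v,u)\ge f(t,v,u)$ is known, with $\bar f(v,-a)\le0$. Both functions are bounded, measurable in $t$, uniformly Lipschitz in $v$, and continuous and nondecreasing in $u$.
- The CAV has envelopes as in Assumption 2, but knows its own state only through bounds $\hat x_k\ge x(t_k)$ and $\hat v_k\in[v(t_k),v_{\max}]$.

For $v_{\min}=0$, the lower limiter simply says that braking does not reverse the vehicle.

Set $\underline u_k=-a$ and $\overline u_k=u_{\max}$. Let $z^c$ follow the dynamics $\bar f$, with the limiter, from $(\hat x_k,\hat v_k)$, applying $c$ for one step and $-a$ afterwards. In (19) and (20), replace (18) by

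$$H_k(c)=\inf\big\{\ell_{j,k}(t)-\min\{x^c(t),L\}-\varphi v^c(t)-\delta:\ j\in P,\ t\ge t_k,\ x^c(t)\ge\min I_j\big\}. \tag{22}$$

**Theorem 4:** *Under Assumption 3, the conclusions of Theorem 1 hold for every $\Delta>0$, with $E_j^*$ taken over all measurable controls for the true $f$. Conversely, suppose that $f=\bar f$, that the state bounds at $t_k$ are exact, and that the predecessors follow their envelopes. Then any control $c$ with $H_k(c)<0$ and $x^c(t_{k+1})\le L$ makes a violation unavoidable.*

**Proof:** Consider two solutions with ordered initial speeds $v^1\le v^2$ and ordered right-hand sides. At any time when $v^1>v^2$, the limiter can only lower $\dot v^1$ and raise $\dot v^2$. Hence $\frac{d}{dt}[v^1-v^2]_+\le K[v^1-v^2]_+$ almost everywhere, where $K$ is the Lipschitz constant. By Gronwall's inequality, the speeds remain ordered. This has three consequences.

1. Both $x^c$ and $v^c$ are nondecreasing in $c$, so (22) is nonincreasing in $c$.
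2. If the vehicle applies $c$ and then $-a$, its true state satisfies $x\le x^c$ and $v\le v^c$. Whenever $x(t)\in I_j$, we have $\min I_j\le x(t)\le\min\{x^c(t),L\}$. Thus $H_k(c)\ge0$ implies (3) and (4) along this motion.
3. The true speed under $u\equiv-a$ is nonincreasing and is a lower bound for the speed under every measurable control. By the argument in (15), its violations equal $E_j^*$.

The control $-a$ is always feasible for (20), and the limiter enforces the speed limits. The proofs of Theorem 1(ii) and (iii) now apply, using these three facts in place of Lemmas 3 and 4.

For the converse, choose $(j,t)$ with a negative term in (22). If $x^c(t)>L$, replace $t$ by a time in $[t_{k+1},t]$ at which $x^c=L$. The term stays negative, because $\ell_{j,k}$ is nondecreasing and $v^c$ is nonincreasing after $t_{k+1}$. Thus $z^c$ violates (3) or (4) at time $t$. If $t\le t_{k+1}$, the violation occurs while $c$ is held. Otherwise, every continuation from $t_{k+1}$ reaches $x^c(t)$ no later and no slower, as in (15), and violates the same constraint. ∎

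## V. Examples

The following cases are computed analytically. We use $L=400$ m, $a=2$ m/s² and $\varphi=1.8$ s, as in [4], with dynamics (1) and no jerk limit. For these values, Corollary 2(i) allows any $\Delta\le1.75$ s. The envelopes at entry are (17) with $s=t_0$ and $a_j=a$.

### A. Rear-end Safety Constraint

Let $b_1(t_0)=0$ and $v_0=v_{i_p}(t_0)>v_{\min}$, so that the rear-end conditions in (S3) hold. Let the predecessor decelerate at a rate $0<d\le\min\{a,\gamma_1\varphi a\}$. The control $u=0$ is feasible for the QP of [4], and is optimal if the reference is to hold the current speed. Yet $b_1(t_0+\tau)=-d\tau^2/2<0$ for small $\tau>0$. So (S2) fails in this instance for every $\Delta>0$.

For comparison, we compute the exact entry condition when $\Delta\le\varphi$ and the CAV can slow to $v_{\min}$ before the MP. Put $y=[v_0-v_{\min}-\varphi a]_+$ and $y_p=v_{i_p}(t_0)-v_{\min}$. During full braking, the margin in (18) has derivative

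$$[y_p-a\tau]_+-(v_0-v_{\min}-\varphi a-a\tau)$$

at time $t_0+\tau$. Afterwards the derivative is nonnegative, by (21). The margin is therefore least at $\tau=0$ if $y\le y_p$, and at $\tau=y/a$ otherwise. The exact condition is

$$b_1(t_0)\ge\frac{[y^2-y_p^2]_+}{2a}. \tag{23}$$

The instance above satisfies (23), so (20) keeps it safe. As a second case, take $v_{\min}=0$, $v_0=25$ m/s and $v_{i_p}(t_0)=20$ m/s. Then $g_1<0$, and (S3) rejects the entry at any distance. Condition (23) accepts it exactly when $b_1(t_0)\ge14.49$ m.

### B. Safe Merging Constraint

If both CAVs travel at 20 m/s, then $g_2(t_0)=-1.8$ m/s, and (S3) fails for every gap. With $v_{\min}=0$ and $\Delta\le1$ s, Corollary 2(ii) guarantees (4) for every gap and every entry speed up to 30 m/s. With $v_{\min}=10$ m/s and $\Delta=0.1$ s, the trajectory $z^\circ$ has the same speed profile as the envelope and reaches the MP at 10 m/s. The exact entry condition is then a gap of at least $\delta+18$ m.

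Finally, take $v_{\min}=v_0=10$ m/s, $v_{i-1}(t_0)=10.5$ m/s and an entry gap of $\delta$. Then $b_2(t_0)=0$ and $g_2(t_0)=0.05$ m/s, so the merging conditions in (S3) hold. If CAV $i-1$ brakes to 10 m/s and stays there, the gap never exceeds $\delta+1/16$ m, whereas (4) needs at least $\delta+18$ m. No control that respects the minimum speed is safe. The QP (20) remains feasible and incurs the least possible violation.

## VI. Conclusion

For decentralized merging in a fixed order, we have given OCBF QPs that are feasible at any sampling period under speed, acceleration and jerk limits. They incur only those safety violations that no sampled control could avoid. With attainable envelopes, the set $\mathcal U_k$ of allowed controls cannot be enlarged.

These guarantees concern feasibility and safety. They do not assert that (2) is minimized, and for $v_{\min}=0$ progress toward the MP depends on the reference and on the choice of $c_k$. The benchmark also takes the predecessors' motion as given. Exact conditions when predecessors adjust to help a follower, or when the crossing order may change, are left for future work.
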